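# An information budget law for minibatch optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching models are often trained by re-pairing noise and data within each minibatch using optimal transport. Minibatching is believed to regularize the transport problem, but the regularizer has not been identified. We show that a batch of size $n$ acts as population transport under the constraint that *each* data point carries at most $\ln n$ nats of information about its noise. For Gaussian noise, the two problems save the same cost up to a factor $1-O(\ln\ln n/\ln n)$, uniformly over all dimensions and data distributions. This rate is optimal. The law extends to Sinkhorn pairings, and it identifies the induced coupling on a training set as approximately a Gibbs measure with one temperature per data point. As a consequence, on any training set of $N$ points, batches of size $n$ recover at least a fraction $(1-o(1))\sqrt{\ln n/\ln N}$ of the optimal saving, and this fraction is sharp. For Gaussian data we solve the problem in closed form and locate a freezing transition in the Sinkhorn temperature.

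## 1 Introduction and related work

Flow matching [1] learns a generative model from pairs of noise vectors and data points. Pairing them by optimal transport (OT) would give straight generation paths, but population OT is rarely available. The usual substitute is to draw $n$ noise vectors and $n$ data points and match them optimally [2, 3]. Recent work enlarges $n$ [4, 5] or transports onto the entire training set [6]. This leaves a basic question: which coupling does a batch of size $n$ produce, and how much of the benefit of OT does it deliver?

Existing answers are partial. Fatras et al. [7] argued that minibatching is an implicit regularization and computed the coupling in one dimension. Pooladian et al. [2] proved convergence as $n\to\infty$. Boïté, Delon and Nadjahi [8] proved consistency of the expected batch plan and obtained large-batch rates for a discrete target. Rates for empirical OT [9, 10] hold up to constants that depend on the dimension or on regularity. Exact leading terms are known in special models, such as assignment with independent Gaussian costs [11] and coding for product distributions [12]. None of these results identifies the regularizer for general data when the dimension may exceed $\ln n$, as it does for images.

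Our starting point is an idea of Hunt, Kamb and Ganguli [13] about memorization in diffusion models. They find that a Bayesian posterior over $n$ samples behaves like the population posterior as long as the observation carries less than $\ln n$ nats, and that the best denoisers restrict their information to about this level. Related thresholds govern channel resolvability [14] and importance sampling [15]. We apply the idea to transport, which [13] does not consider. The noise batch plays the role of the sample, and each data point plays the role of an observation.

Two obstacles arise. Data points compete for noise vectors, so their posteriors cannot be treated separately. Also, a sharp threshold normally requires the log-likelihood ratio to concentrate, which we cannot assume for an unknown optimizer and arbitrary data. We overcome both, with the following results.

(1) On arbitrary spaces, re-pairing a batch can reproduce a coupling when the coupling's information density is typically well below $\ln n$, and cannot when it is typically well above (Theorem 3.1).

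(2) For Gaussian noise and arbitrary data, minibatch OT has the same value as population OT with a budget of $\ln n$ nats per data point, with a dimension-free relative error (Theorem 4.1).

(3) We identify the coupling itself (Theorem 4.2). We also show that the error rate is optimal, and that a budget on average information gives the wrong answer (Proposition 4.3).

(4) We determine the worst-case approximation ratio of minibatch OT on a finite training set (Corollary 5.1).

(5) For Gaussian data we obtain explicit formulas, including one for the row entropy of the Sinkhorn matrix (Theorem 5.2).

Constrained transport problems have been studied for their own sake. Bounds on average mutual information appear in [16, 17], and Liu [18] estimates the resulting Gaussian value up to universal constants. Bounds on the density appear in [19]. Van Assel et al. [20] proposed per-point entropy constraints as a modeling choice. Our contribution is to prove that minibatching imposes this last constraint, at level $\ln n$. The main text states the results and the appendices contain the proofs.

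## 2 Overall framework

Let $\gamma=\mathcal N(0,I_d)$ be the noise distribution, and let $\nu$ be a data distribution on $\mathbb R^d$ with finite second moment. The *gain* of a coupling $\pi$ of $X\sim\gamma$ and $Y\sim\nu$ is
$$g(\pi)=\mathbb E_\pi\langle X,Y\rangle .$$
Since $\mathbb E|X-Y|^2=d+\mathbb E|Y|^2-2g(\pi)$, the gain is half the cost saved relative to independent pairing. Let $g^*$ be its maximum over all couplings.

A batch consists of independent samples $X_1,\dots,X_n\sim\gamma$ and $Y_1,\dots,Y_n\sim\nu$. A *pairing rule* maps the batch measurably to a doubly stochastic matrix $P$. This includes randomized permutations. The training pairs then have the law
$$\pi^P(A)=\mathbb E\,\frac1n\sum_{i,j}P_{ij}\mathbf 1_A(X_i,Y_j),$$
which is a coupling of $\gamma$ and $\nu$, called the *expected plan*. The information used within the batch is
$$J(P)=\frac1n\sum_{i,j}P_{ij}\ln(nP_{ij}),$$
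which equals $\ln n$ minus the mean row entropy of $P$.

Minibatch transport at temperature $\varepsilon\ge0$ has value
$$V_{n,\varepsilon}=\mathbb E\max_P\Big[\frac1n\sum_{i,j}P_{ij}\langle X_i,Y_j\rangle-\varepsilon J(P)\Big].$$
The case $\varepsilon>0$ is Sinkhorn pairing. The case $\varepsilon=0$ is exact matching, for which we write $G_n=V_{n,0}$. We let $\pi_{n,\varepsilon}$ be the expected plan of any optimal rule.

### 2.1 Transport with an information budget

Write $\pi_y$ for the conditional law of the noise given $Y=y$. The information that $y$ carries about its noise is
$$K_\pi(y)=\mathrm{KL}(\pi_y\,\|\,\gamma).$$
This is the counterpart of the Bayesian surprise in [13]. Its average is the mutual information $I(\pi)$. We define the population problem
$$\Gamma_\varepsilon(R)=\sup\big\{g(\pi)-\varepsilon I(\pi):\ K_\pi(y)\le R\ \text{ for }\nu\text{-a.e. }y\big\},\tag{1}$$
and write $\Gamma=\Gamma_0$. No sampling appears in (1).

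## 3 A phase transition in what a batch can represent

In this section $\gamma$ and $\nu$ may be any distributions on standard Borel spaces. Let $e_n(\pi)=\inf_P\mathrm{TV}(\pi^P,\pi)$ be the smallest total variation error with which a pairing rule can reproduce $\pi$.

**Theorem 3.1.** *Let the coupling $\pi$ have density $p$ with respect to $\gamma\otimes\nu$. For all $L\ge1$ and $0<\delta\le1/9$,*
$$(1-1/L)\,\pi(p>Ln)\ \le\ e_n(\pi)\ \le\ \pi(p>\delta^3n)+9\delta .$$

The proof is in App. B. In particular, suppose that $I(\pi)\to\infty$ and that $\ln p/I(\pi)\to1$ in $\pi$-probability. Then, for every fixed $c>0$,
$$e_n(\pi)\to\begin{cases}0&\text{if }\ln n\ge(1+c)I(\pi),\\ 1&\text{if }\ln n\le(1-c)I(\pi).\end{cases}$$

The mechanism is visible in the matrix $p(X_i,Y_j)/n$. In the first phase its entries are small, so its row and column sums average out to one. The Bayesian weights then already form an almost valid pairing. In the second phase, the partners that $\pi$ asks for are absent from the batch.

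## 4 The information budget law

We now return to Gaussian noise, where no concentration hypothesis is needed.

**Theorem 4.1.** *There is a universal constant $C$ such that, for every $d$, every $\nu$, every $n\ge3$ and every $\varepsilon\ge0$,*
$$0\ \le\ \Gamma_\varepsilon(\ln n)-V_{n,\varepsilon}\ \le\ C\ln\ln n\,\Big(\varepsilon+\frac{\Gamma(\ln n)}{\ln n}\Big).\tag{2}$$
*In particular,*
$$\Big(1-C\frac{\ln\ln n}{\ln n}\Big)\Gamma(\ln n)\ \le\ G_n\ \le\ \Gamma(\ln n).\tag{3}$$

The proof is in App. C. The difficulty is that $K_\pi\le R$ bounds only the mean of $\ln p$, so an admissible coupling may have heavy tails and be impossible to reproduce. We show that it can be replaced, at an arbitrarily small loss of gain, by a coupling with $\int p(x,y)^2\,d\gamma(x)\lesssim\sqrt R\,e^R$ for every $y$. The replacement rests on the convexity of a dual potential and on Ehrhard's inequality. A batch only slightly larger than $e^R$ can reproduce the new coupling.

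The law also determines the expected plan. We state this for finitely supported $\nu$, which covers every training set.

**Theorem 4.2.** *Let $\nu$ have finite support and let $n\ge3$. There are an optimizer $\pi^*$ of $\Gamma_\varepsilon(\ln n)$, a convex function $\varphi$, and temperatures $\tau(y)\ge\varepsilon$ such that:*

*(a) if $\tau(y)>\varepsilon$, then $K_{\pi^*}(y)=\ln n$;*

*(b) if $\tau(y)>0$, then $\pi_y^*(dx)\propto\exp\big[(\langle x,y\rangle-\varphi(x))/\tau(y)\big]\,\gamma(dx)$;*

*(c) with the convention $0\cdot\infty=0$,*
$$\mathbb E\big[\tau(Y)\,\mathrm{KL}\big((\pi_{n,\varepsilon})_Y\,\|\,\pi^*_Y\big)\big]\le\Gamma_\varepsilon(\ln n)-V_{n,\varepsilon}.$$

*If $\varepsilon=0$ and $\Gamma(2\ln n)\ge(1+c)\Gamma(\ln n)>0$ for some $c>0$, then the $\tau$-weighted average of these divergences is at most $(C/c)\ln\ln n$.*

The proof is in App. D. The last hypothesis says that squaring the batch size would still help appreciably. In that regime, exact matching is within $O(\ln\ln n)$ nats of a Gibbs coupling, whose positive-temperature conditionals are each $\ln n$ nats away from independent noise. A data point runs at the requested temperature $\varepsilon$ if its budget allows. Otherwise it is held at a higher temperature, where it uses exactly its budget.

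**Proposition 4.3.** *(a) The infimum of $G_n/\Gamma(\ln n)$ over all $d$ and nondegenerate $\nu$ is at most $1-(1+o(1))\frac{\ln\ln n}{4\ln n}$.*

*(b) For each $n\ge3$, the ratio of $\sup\{g(\pi):I(\pi)\le\ln n\}$ to $G_n$ is unbounded over $d$ and $\nu$.*

The proof is in App. E. Part (b) separates minibatching from ordinary entropic regularization. An average budget can be shifted toward data points of large norm, but a batch offers every point only $n$ candidates.

## 5 How much of the curse of dimensionality remains

### 5.1 Finite training sets

**Corollary 5.1.** *Let $\nu$ be uniform on any $N$ points, and let $3\le n\le N$. Then*
$$G_n\ge\Big(1-C\frac{\ln\ln n}{\ln n}\Big)\sqrt{\frac{\ln n}{\ln N}}\;g^*.$$
*For $N$ orthonormal points, $G_n=(1+o(1))\sqrt{\ln n/\ln N}\,g^*$ as $n\to\infty$, uniformly in $N\ge n$.*

Thus batches of size $N^{1/4}$ asymptotically recover at least half of the gain available on the training set, in any dimension.

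This does not mean that they recover half of the population gain. If the training set consists of $N$ independent samples from a population, the expected gain of exact transport onto it lies between the population's $G_N$ and $\Gamma(\ln N)$. Semidiscrete transport therefore obeys (3) with $n=N$. Both claims are proved in App. E.

### 5.2 Gaussian data and the critical temperature

Let $\nu=\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_i>0$. For $\tau>0$, define $\rho_i(\tau)\in(0,1)$ by
$$\frac{\rho_i}{1-\rho_i^2}=\frac{\sqrt{\lambda_i}}{\tau}.$$
Let $\pi^\tau$ be the Gaussian coupling with correlation $\rho_i$ along the $i$th eigenvector. This is the known entropic optimizer [21], and
$$g(\pi^\tau)=\sum_i\sqrt{\lambda_i}\,\rho_i,\qquad I(\pi^\tau)=-\frac12\sum_i\ln(1-\rho_i^2).$$
Define the *critical temperature* $\tau_n$ by $I(\pi^{\tau_n})=\ln n$, and set $I(\pi^0)=\infty$.

**Theorem 5.2.** *Let $n\ge3$, $\tau=\max(\varepsilon,\tau_n)$ and $W_\varepsilon=g(\pi^\tau)-\varepsilon I(\pi^\tau)$. Then*
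$$\tau\,\mathrm{KL}(\pi_{n,\varepsilon}\,\|\,\pi^\tau)\ \le\ W_\varepsilon-V_{n,\varepsilon}\ \le\ C\sqrt{\frac{\ln\ln n}{\ln n}}\;g(\pi^{\tau_n})+C\varepsilon\ln\ln n.\tag{4}$$
*Suppose also that $\max_i\rho_i(\tau_n)\le1-c$ for a fixed $c>0$. Then, as $n\to\infty$, uniformly in $\varepsilon$ and in such $\Sigma$, we have $\mathrm{KL}(\pi_{n,\varepsilon}\|\pi^\tau)=o(\ln n)$, and the optimal pairing has expected row entropy*
$$\ln n-\mathbb EJ(P)=\max\{\ln n-I(\pi^\varepsilon),\,0\}+o(\ln n).\tag{5}$$

The proof is in App. F. Equation (5) is the transport counterpart of the posterior entropy formula of [13]. Below $\tau_n$ the pairing is frozen, and lowering $\varepsilon$ further changes nothing to leading order.

For $\Sigma=I_d$, the theorem gives $G_n=(1+o(1))\,d\sqrt{1-n^{-2/d}}$, uniformly in $d$. In general, $g^*=\operatorname{tr}\Sigma^{1/2}$, while $G_n\le\sqrt{2\operatorname{tr}\Sigma\,\ln n}$ by Lemma A.1. For the scale-invariant spectrum $\lambda_i\propto1/i$, reaching a fraction $\theta$ of $g^*$ therefore requires $\ln n\ge(2-o(1))\theta^2d/\ln d$ as $d\to\infty$. Scale invariance removes the curse of dimensionality for the local denoisers of [13], but it does not do so for pairing whole images.

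## 6 Discussion

The batch size enters minibatch transport, to leading order, as a budget of $\ln n$ nats per data point. This holds without assumptions on dimension, smoothness or support.

The results have limits. The optimal error rate $\ln\ln n/\ln n$ decays slowly, and we have not optimized its constant, so (3) is not a precise numerical prediction at small batch sizes. The error is also relative to the gain. Once nearly all the gain has been recovered, the rates in [8, 9, 10] describe the remaining cost more finely. Theorem 4.1 uses Gaussian noise and quadratic cost, although Theorem 3.1 does not. Finally, the theory describes the training coupling, and does not address how well a network fits the resulting flow.

## References

[1] Y. Lipman et al. Flow matching for generative modeling. ICLR, 2023.

[2] A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. ICML, 2023.

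[3] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. TMLR, 2024.

[4] S. Zhang, A. Mousavi-Hosseini, M. Klein, M. Cuturi. On fitting flow models with large Sinkhorn couplings. Preprint, 2025.

[5] P. Chen, S. Levine. Scaling online optimal transport minibatches for flow matching. arXiv:2610.18838, 2026.

[6] A. Mousavi-Hosseini, S. Zhang, M. Klein, M. Cuturi. Flow matching with semidiscrete couplings. Preprint, 2025.

[7] K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. AISTATS, 2020.

[8] S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.

[9] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.

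[10] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. Ann. Appl. Probab., 2024.

[11] G. Mordant, J. Segers. Maxima and near-maxima of a Gaussian random assignment field. Statist. Probab. Lett., 2021.

[12] N. Saldi, T. Linder, S. Yüksel. Randomized quantization and source coding with constrained output distribution. IEEE Trans. Inf. Theory, 2015.

[13] H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.

[14] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[15] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[16] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.

[17] Y. Bai, X. Wu, A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. IEEE Trans. Inf. Theory, 2023.

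[18] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. Preprint, 2026.

[19] J. Korman, R. McCann. Optimal transportation with capacity constraints. Trans. AMS, 2015.

[20] H. Van Assel, T. Vayer, R. Flamary, N. Courty. Optimal transport with adaptive regularisation. Preprint, 2023.

[21] H. Janati, B. Muzellec, G. Peyré, M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. NeurIPS, 2020.

[22] A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand., 1983.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[24] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[25] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.

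[26] G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. Ann. Probab., 2018.

# Appendices

## A Notation and background

The letter $C$ denotes a universal constant that may change between lines, and $\Phi$ is the standard normal distribution function. We put
$$m=\mathbb E|Y-\mathbb EY|,\qquad\kappa(R)=\frac1{\Phi(-\sqrt{2R})}.$$
Since $\mathbb EX=0$,
$$g(\pi)=\mathbb E\big\langle\mathbb E[X\mid Y],\,Y-\mathbb EY\big\rangle.\tag{6}$$

We use the following standard facts.

**(F1) Variational inequality.** For $s>0$, $s\,\mathbb E_Qf\le\mathrm{KL}(Q\|\gamma)+\ln\mathbb E_\gamma e^{sf}$. Taking $f$ linear gives $|\mathbb E_QX|\le\sqrt{2\,\mathrm{KL}(Q\|\gamma)}$. If $Q$ has density $q$, Jensen's inequality gives $\mathrm{KL}(Q\|\gamma)\le\ln\int q^2d\gamma$.

**(F2) Ehrhard's inequality [22].** For convex sets $A,B$ of positive measure and $0<\theta<1$,
$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$

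**(F3) Entropy contraction [23].** Let $X\sim Q$ and $Z\sim\gamma$ be independent, and let $0\le\theta\le1$. The law $Q'$ of $\sqrt\theta X+\sqrt{1-\theta}Z$ satisfies $\mathrm{KL}(Q'\|\gamma)\le\theta\,\mathrm{KL}(Q\|\gamma)$.

**(F4) Gaussian tails.** By the Mills ratio bounds, $\ln\kappa(R)-R$ is increasing and $\kappa(R)\le\sqrt{2\pi}(1+\sqrt{2R})e^R$. The expected maximum of $n$ independent standard normals is
$$M_n=\sqrt{2\ln n}\,\Big(1-\frac{\ln\ln n+O(1)}{4\ln n}\Big).$$

**(F5) Chi-square tails [24].** For $a_i\ge0$ and independent standard normals $\xi_i$, the sum $\sum_ia_i(\xi_i^2-1)$ exceeds $2\|a\|_2\sqrt t+2\|a\|_\infty t$ with probability at most $e^{-t}$.

**Lemma A.1.** *For $0\le\theta\le1$:*

*(a) $\Gamma_\varepsilon(\theta R)\ge\theta\,\Gamma_\varepsilon(R)$;*

*(b) $\Gamma(\theta R)\ge\sqrt\theta\,\Gamma(R)$;*

*(c) $m/\sqrt{2\pi}\le\Gamma(R)\le m\sqrt{2R}$ whenever $R\ge\ln2$.*

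*Proof.* For (a), replace $\pi$ by $\theta\pi+(1-\theta)\gamma\otimes\nu$ and use convexity of relative entropy. For (b), replace $X$ by $\sqrt\theta X+\sqrt{1-\theta}Z$ and use (F3). The upper bound in (c) follows from (6) and (F1).

For the lower bound, center $Y$ and set
$$p(x,y)=1+\tfrac12\big(\operatorname{sgn}\langle x,y\rangle-\mathbb E\operatorname{sgn}\langle x,Y\rangle\big).$$
This function lies in $[0,2]$ and integrates to one in each variable. It is therefore the density of a coupling with $K_\pi\le\ln2$. Its gain is $\frac12\mathbb E_{\gamma\otimes\nu}|\langle X,Y\rangle|=m/\sqrt{2\pi}$. ∎

## B Proof of the batch transition

**Lemma B.1.** *For every pairing rule, $\pi^P$ has density at most $n$ with respect to $\gamma\otimes\nu$, and $I(\pi^P)\le\mathbb EJ(P)$.*

*Proof.* Draw $i$ and $j$ uniformly, independently of each other and of the batch. Then $(X_i,Y_j)\sim\gamma\otimes\nu$, and the density of $\pi^P$ is $\mathbb E[nP_{ij}\mid X_i=x,Y_j=y]\le n$. Jensen's inequality for $t\ln t$ gives the second claim. ∎

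**Lemma B.2.** *Let the coupling $\pi$ have density $p$, let $0<\delta\le1/9$, and put $q=p\,\mathbf 1\{p\le\delta^3n\}$. There is a pairing rule whose expected plan has density at least $(1-9\delta)q$, and for which*
$$\mathbb EJ(P)\le I(\pi)+2+\big(9\delta+\pi(p>\delta^3n)\big)\ln n.$$

*Proof.* Set $A_{ij}=(1-\delta)q(X_i,Y_j)/n$, which lies in $[0,\delta^3]$. Given $(X_i,Y_j)$, the other entries of row $i$ are independent. Their sum has mean at most $1-\delta$ and variance at most $\delta^3$. For the whole row sum to exceed one, this sum must exceed its mean by at least $\delta-\delta^3\ge\delta/2$. By Chebyshev's inequality this has probability at most $4\delta$. The same holds for column $j$.

Obtain $B$ from $A$ by setting to zero every row and every column whose sum in $A$ exceeds one. Then
$$\mathbb E[nB_{ij}\mid X_i,Y_j]\ge(1-\delta)(1-8\delta)\,q(X_i,Y_j)\ge(1-9\delta)\,q(X_i,Y_j).$$
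Let $u_i,v_j\ge0$ be the amounts by which the row and column sums of $B$ fall short of one, and let $s=\sum_iu_i=\sum_jv_j$. As in [25], complete $B$ to the doubly stochastic matrix $P=B+uv^{\mathsf T}/s$, with $P=B$ if $s=0$. This proves the density bound. It also gives $\mathbb Es/n\le9\delta+\pi(p>\delta^3n)$.

For $a,b\ge0$ we have
$$(a+b)\ln(n(a+b))\le a\ln(na)+b\ln(nb)+(a+b)\ln2.$$
Apply this to each entry of $P=B+(P-B)$. Since $nB_{ij}\le p(X_i,Y_j)$, the terms from $B$ contribute at most $\mathbb E_\pi(\ln p)_+\le I(\pi)+1/e$ to $\mathbb EJ(P)$. The terms from $P-B$ contribute at most $(\mathbb Es/n)\ln n$. The remaining terms contribute $\ln2$. ∎

*Proof of Theorem 3.1.* Let $E=\{p>Ln\}$. Lemma B.1 gives $\pi^P(E)\le n(\gamma\otimes\nu)(E)\le\pi(E)/L$, which is the lower bound. For the rule of Lemma B.2, the total variation error is at most $\int(p-(1-9\delta)q)\,d(\gamma\otimes\nu)$, which gives the upper bound. ∎

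## C Proof of the information budget law

### C.1 Concave functions of Gaussian noise

The next lemma says that, for a concave objective, conditioning on a level set does as well as any change of measure of nearly the same information. Its first step, the concavity of the Gaussian quantile function, is a known consequence of Ehrhard's inequality; see [26].

**Lemma C.1.** *Let $f:\mathbb R^d\to\mathbb R$ be concave and Lipschitz, and let $\mathrm{KL}(Q\|\gamma)\le r^2/2$ with $r\ge0$. Then $\gamma(f\ge\mathbb E_Qf)\ge\Phi(-r)$.*

*Proof.* Define $h(z)=\max\{t:\gamma(f\ge t)\ge\Phi(-z)\}$. This function is finite and nondecreasing. For a standard normal $Z$, the variable $h(Z)$ has the law of $f$ under $\gamma$.

The set $A_z=\{f\ge h(z)\}$ is convex and has measure at least $\Phi(-z)$. By concavity, $f\ge\theta h(z)+(1-\theta)h(z')$ on $\theta A_z+(1-\theta)A_{z'}$. By (F2), this set has measure at least $\Phi(-\theta z-(1-\theta)z')$. Hence $h$ is concave.

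It follows that $h(z)\le h(r)+L(z-r)$ for some $L\ge0$ and all $z$. By (F1), for every $s>0$,
$$\mathbb E_Qf\le\frac{r^2}{2s}+h(r)-Lr+\frac{sL^2}{2}.$$
The infimum of the right side over $s$ is $h(r)$. Therefore $\{f\ge\mathbb E_Qf\}$ contains $A_r$. ∎

### C.2 Removing the tails of a coupling

**Lemma C.2.** *Let $\nu$ have finite support, let $R>0$, and write $\kappa=\kappa(R)$. Suppose $K_\pi\le R$. For every $\eta>0$ there is a coupling $\pi'$ whose density satisfies $\int p(x,y)^2d\gamma(x)\le\kappa$ for every atom $y$, and for which*
$$g(\pi')-\varepsilon I(\pi')\ge g(\pi)-\varepsilon I(\pi)-\varepsilon(\ln\kappa-R)-\eta\kappa .$$

*Proof.* Let $\nu$ have atoms $y_a$ with weights $w_a>0$. All integrals below are with respect to $\gamma$.

*Step 1: an auxiliary problem.* Let $\mathcal S$ be the set of families of functions $p_a\ge0$ with $\sum_aw_ap_a(x)=1$ almost everywhere. Maximize
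$$\sum_aw_a\int\big[\langle x,y_a\rangle p_a-\varepsilon p_a\ln p_a-\eta p_a^2\big]$$
over $\mathcal S$, subject to $\int p_a=1$ and $\int p_a^2\le\kappa$ for all $a$. The feasible set is nonempty, convex, closed and bounded in $L^2$. The objective is concave and continuous on it. A maximizer $p$ therefore exists by weak compactness. Let $\pi'$ be the coupling it defines.

Replace the two constraints by $\int p_a=b_a$ and $\int p_a^2\le k_a$, where $\sum_aw_ab_a=1$. Since $\kappa>1$, the constants $p_a=b_a$ are feasible for $(b,k)$ near $(1,\kappa)$. The optimal value is thus finite and concave near that point, so it has a supergradient there. This yields multipliers $\psi_a\in\mathbb R$ and $\beta_a\ge0$, with $\beta_a(\int p_a^2-\kappa)=0$, such that $p$ maximizes
$$\sum_aw_a\int\big[\ell_ap_a-\varepsilon p_a\ln p_a-(\eta+\beta_a)p_a^2\big],\qquad\ell_a(x)=\langle x,y_a\rangle-\psi_a,$$
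over all of $\mathcal S$.

*Step 2: the potential is convex.* The last maximization separates over $x$. Define
$$T_a(s)=\arg\max_{t\ge0}\big[st-\varepsilon t\ln t-(\eta+\beta_a)t^2\big].$$
The unique pointwise maximizer is $p_a(x)=T_a(\ell_a(x)-\varphi(x))$, where $\varphi(x)$ is the unique solution of $\sum_aw_aT_a(\ell_a(x)-\varphi(x))=1$.

Each $T_a$ is convex and nondecreasing. For $\varepsilon=0$ it is a positive multiple of $s_+$. For $\varepsilon>0$ it is the inverse of the concave increasing function $t\mapsto\varepsilon(1+\ln t)+2(\eta+\beta_a)t$. The epigraph of $\varphi$ is
$$\Big\{(x,t):\sum_aw_aT_a(\ell_a(x)-t)\le1\Big\},$$
which is therefore convex. By monotonicity, $\varphi$ is also Lipschitz with constant $\max_a|y_a|$. So $f_a(x)=\langle x,y_a\rangle-\varphi(x)$ is concave and Lipschitz.

*Step 3: comparison with $\pi$.* Let $q$ be a probability density with $\int q^2\le\kappa$. Compare $t=p_a(x)$ with $t=q(x)$ in the definition of $T_a$, and integrate. The terms in $\psi_a$ cancel, and $\beta_a(\int p_a^2-\int q^2)\ge0$. Hence
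$$\int(f_ap_a-\varepsilon p_a\ln p_a)\ge\int(f_aq-\varepsilon q\ln q)-\eta\kappa.\tag{7}$$

Take $q$ to be the normalized indicator of $\{f_a\ge\mathbb E_{\pi_{y_a}}f_a\}$. By Lemma C.1, this set has measure at least $1/\kappa(K_\pi(y_a))\ge1/\kappa$. Thus $\int q^2\le\kappa$. By (F4), $\int q\ln q\le K_\pi(y_a)+\ln\kappa-R$. The right side of (7) is therefore at least
$$\mathbb E_{\pi_{y_a}}f_a-\varepsilon K_\pi(y_a)-\varepsilon(\ln\kappa-R)-\eta\kappa .$$
Multiply by $w_a$ and sum over $a$. Both couplings have first marginal $\gamma$, so the terms in $\varphi$ cancel. This proves the lemma. ∎

### C.3 From the population to a batch

**Proposition C.3.** *For any $\nu$, any $R>0$, any $0<\delta\le1/9$ and any $n\ge\kappa(R)/\delta^4$,*
$$V_{n,\varepsilon}\ge\Gamma_\varepsilon(R)-35\,\delta\,m\sqrt{\ln n}-\varepsilon\big(\ln\kappa(R)-R+2+10\delta\ln n\big).$$

*Proof.* First let $\nu$ have finite support. Take $\pi$ with $K_\pi\le R$. Obtain $\pi'$, with density $p$, from Lemma C.2, and apply Lemma B.2 to $\pi'$. For each atom $y$, Markov's inequality gives
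$$\pi'_y(p>\delta^3n)\le\frac{\kappa(R)}{\delta^3n}\le\delta.$$
Consequently $\mathrm{TV}(\pi^P_y,\pi'_y)\le10\delta$ for every $y$, and
$$\mathbb EJ(P)\le I(\pi')+2+10\delta\ln n.$$

Write $\pi^P_y-\pi'_y=t(Q_+-Q_-)$, where $t\le10\delta$ and $Q_\pm$ are the normalized positive and negative parts. If $t=0$ the two means agree. Otherwise, both conditional densities have squared $L^2(\gamma)$ norm at most $n$, so the densities of $Q_\pm$ have squared norm at most $n/t^2$. By (F1), the two conditional means differ by at most
$$2t\sqrt{2\ln(n/t^2)}\le20\delta\sqrt{3\ln n}\le35\delta\sqrt{\ln n}.$$
Here we used monotonicity in $t$ and $\delta\ge n^{-1/4}$. By (6), $|g(\pi^P)-g(\pi')|\le35\delta m\sqrt{\ln n}$. Now use $V_{n,\varepsilon}\ge g(\pi^P)-\varepsilon\mathbb EJ(P)$, let $\eta\to0$, and take the supremum over $\pi$.

For general $\nu$, choose a finitely valued function $Y'$ of $Y$ with $\mathbb E|Y-Y'|\le\zeta$. If $K_\pi\le R$, then the law of $(X,Y')$ satisfies the same budget, by convexity of relative entropy. Its mutual information is no larger, and by (F1) its gain differs by at most $\zeta\sqrt{2R}$. Replacing $Y$ by $Y'$ changes $m$ by at most $2\zeta$. It changes $V_{n,\varepsilon}$ by at most
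$$\mathbb E\max_i|\langle X_i,Y_1-Y_1'\rangle|\le\zeta\sqrt{2\ln(2n)}.$$
Apply the finite case and let $\zeta\to0$. ∎

*Proof of Theorem 4.1.* By Lemma B.1, every expected plan satisfies $K_{\pi^P}\le\ln n$ and $I(\pi^P)\le\mathbb EJ(P)$. Hence $V_{n,\varepsilon}\le\Gamma_\varepsilon(\ln n)$.

For large $n$, take $\delta=(\ln n)^{-2}$ and $R=\ln n-10\ln\ln n$. By (F4), $n\ge\kappa(R)/\delta^4$ and $\ln\kappa(R)-R\le C\ln\ln n$. Proposition C.3 and Lemma A.1(a,c) give
$$V_{n,\varepsilon}\ge\Big(1-\frac{10\ln\ln n}{\ln n}\Big)\Gamma_\varepsilon(\ln n)-\frac{C\,\Gamma(\ln n)}{(\ln n)^{3/2}}-C\varepsilon\ln\ln n.$$
Since $\Gamma_\varepsilon\le\Gamma$, this proves (2). The finitely many remaining $n\ge3$ are covered by enlarging $C$, because the uniform matrix shows that $V_{n,\varepsilon}\ge0$. ∎

## D The form of the expected plan

*Proof of Theorem 4.2.* Let $R=\ln n$. Repeat Step 1 of Lemma C.2 with $\eta=0$, and with the constraints $\int p_a\ln p_a\le R$ in place of the quadratic ones. This gives an optimizer $\pi^*$ with density $p$, and multipliers $\psi_a$ and $\beta_a\ge0$ with $\beta_a(K_{\pi^*}(y_a)-R)=0$. Set $\tau_a=\tau(y_a)=\varepsilon+\beta_a$. This proves (a).

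Pointwise maximization over $\mathcal S$ gives a multiplier $\varphi(x)$ with the following properties, for almost every $x$.

- If $\tau_a>0$, then $p_a=\exp((\ell_a-\varphi)/\tau_a-1)$.
- If $\tau_a=0$, then $\ell_a\le\varphi$, with equality wherever $p_a>0$.

Since $\sum_aw_ap_a=1$, the value $\varphi(x)$ is the least $t$ satisfying
$$t\ge\ell_a(x)\ \text{ whenever }\tau_a=0,\qquad\sum_{\tau_a>0}w_a\,e^{(\ell_a(x)-t)/\tau_a-1}\le1.$$
These conditions are convex in $(x,t)$. So $\varphi$ is convex, and it is Lipschitz as before. This proves (b).

Let $\pi$ be any coupling, and let $f_a=\langle x,y_a\rangle-\varphi$. For every $a$,
$$\big[\mathbb E_{\pi^*_{y_a}}f_a-\tau_aK_{\pi^*}(y_a)\big]-\big[\mathbb E_{\pi_{y_a}}f_a-\tau_aK_\pi(y_a)\big]\ge\tau_a\,\mathrm{KL}(\pi_{y_a}\|\pi^*_{y_a}).$$
For $\tau_a>0$ this is an identity, by the Gibbs form. For $\tau_a=0$ it holds because $\pi^*_{y_a}$ is supported where $f_a$ is maximal. Summing over $a$ cancels $\varphi$, and (a) then gives
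$$\Gamma_\varepsilon(R)-\big[g(\pi)-\varepsilon I(\pi)\big]\ge\sum_aw_a\tau_a\mathrm{KL}(\pi_{y_a}\|\pi^*_{y_a})+\sum_aw_a\beta_a\big(R-K_\pi(y_a)\big).\tag{8}$$
For $\pi=\pi_{n,\varepsilon}$, Lemma B.1 shows that the last sum is nonnegative and that $g(\pi)-\varepsilon I(\pi)\ge V_{n,\varepsilon}$. This proves (c).

Finally, let $\varepsilon=0$. Applying (8) to couplings with $K_\pi\le2R$ gives $\Gamma(2R)\le\Gamma(R)+R\,\mathbb E\tau(Y)$. Under the stated hypothesis, $\mathbb E\tau(Y)\ge c\,\Gamma(R)/R$. Divide (c) by $\mathbb E\tau(Y)$ and use (2). ∎

## E Sharpness and finite training sets

*Proof of Proposition 4.3.* Given $R\ge0$, let $X$ and $Z$ be standard Gaussian vectors with independent coordinate pairs of correlation $\rho=\sqrt{1-e^{-2R/d}}$. Then $I(X;Z)=R$. Put $U=Z/|Z|$. By rotation invariance, the information that $U=u$ carries about $X$ does not depend on $u$. It therefore equals $I(X;U)\le R$. Moreover,
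$$\mathbb E\langle X,U\rangle=\rho\,\mathbb E|Z|\to\sqrt{2R}\qquad(d\to\infty).$$

(a) Let $\nu$ be uniform on the unit sphere. The construction and Lemma A.1(c) show that $\Gamma(\ln n)\to\sqrt{2\ln n}$ as $d\to\infty$. On the other hand, $G_n\le\mathbb E\max_i\langle X_i,Y_1\rangle=M_n$ in every dimension. Apply (F4).

(b) Let $Y=0$ with probability $1-\alpha$, and let $Y$ be uniform on the unit sphere otherwise. In the first case draw $X$ independently. In the second, use the construction with $R=(\ln n)/\alpha$. The mutual information is at most $\ln n$, and the gain tends to $\sqrt{2\alpha\ln n}$. But $G_n\le\alpha\sqrt{2\ln n}$ by Lemma A.1(c). Let $d\to\infty$ and then $\alpha\to0$. ∎

*Proof of Corollary 5.1.* Every coupling satisfies $\pi_y\le N\gamma$, so $g^*=\Gamma(\ln N)$. Lemma A.1(b) gives $\Gamma(\ln n)\ge\sqrt{\ln n/\ln N}\,g^*$, and (3) gives the lower bound.

For orthonormal points, assigning $X$ to the point with the largest inner product is a valid coupling, by symmetry. Hence $g^*=M_N$. Also $G_n\le M_n$. Apply (F4). ∎

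For the claim about random training sets, fix the sample $Y_1,\dots,Y_N$. Matching it to $N$ fresh noise vectors, and averaging over the noise, gives a coupling of $\gamma$ with the empirical measure. So the expected optimal gain is at least $G_N$. Conversely, any coupling with the empirical measure is dominated by $\gamma\otimes\sum_j\delta_{Y_j}$. Its expectation over the sample is thus a coupling of $\gamma$ and $\nu$ with density at most $N$, and its gain is at most $\Gamma(\ln N)$.

## F Gaussian data

*Proof of Theorem 5.2.* Write $R=\ln n$ and $\bar g=g(\pi^{\tau_n})$.

*Step 1: the first inequality.* The density of $\pi^\tau$ has the form $\exp(\langle x,y\rangle/\tau-u(x)-v(y))$, with $u$ and $v$ quadratic. For any coupling of finite information it follows that
$$g(\pi)-\tau I(\pi)=g(\pi^\tau)-\tau I(\pi^\tau)-\tau\,\mathrm{KL}(\pi\|\pi^\tau).$$
If $I(\pi)\le R$, then $(\tau-\varepsilon)I(\pi)\le(\tau-\varepsilon)I(\pi^\tau)$, because either $\tau=\varepsilon$ or $I(\pi^\tau)=R$. Adding the two relations gives
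$$g(\pi)-\varepsilon I(\pi)\le W_\varepsilon-\tau\,\mathrm{KL}(\pi\|\pi^\tau).\tag{9}$$
Together with Lemma B.1, this proves the first inequality in (4). It also shows that $W_\varepsilon=\max\{g(\pi)-\varepsilon I(\pi):I(\pi)\le R\}$. In particular, $\Gamma(R)\le\bar g$ and $0\le W_\varepsilon\le\bar g$.

*Step 2: the second inequality.* In the standardized eigencoordinates $\xi_i=y_i/\sqrt{\lambda_i}$,
$$K_{\pi^\tau}(y)=I(\pi^\tau)+\frac12\sum_i\rho_i^2(\xi_i^2-1).$$
We have $\sum_i\rho_i^4\le\sum_i\rho_i^2\le2R$. Set $t=8\ln R$ and $R'=R+\sqrt{2Rt}+t$. By (F5), there is a set $B$ with $\nu(B)=R^{-8}$ outside which $K_{\pi^\tau}\le R'$.

For $y\in B$, replace $\pi^\tau_y$ by the average of these conditionals over $B$. This preserves both marginals and does not increase the mutual information. The new conditional has density at most $R^8$, so the new coupling has budget $R'$ everywhere.

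We have $\mathbb EK_{\pi^\tau}(Y)^2\le CR^2$. By (F1) and Hölder's inequality, the gain therefore changes by at most
$$C\,\nu(B)^{1/4}\sqrt{R\operatorname{tr}\Sigma}=CR^{-3/2}\sqrt{\operatorname{tr}\Sigma}.$$
Cauchy–Schwarz gives $|Y|\sqrt{\operatorname{tr}\Sigma}\ge\sum_i\lambda_i|\xi_i|$. Taking expectations and using Lemma A.1(c) yields $\sqrt{\operatorname{tr}\Sigma}\le Cm\le C\bar g$. By Lemma A.1(a),
$$\Gamma_\varepsilon(R)\ge\frac R{R'}\big(W_\varepsilon-CR^{-3/2}\bar g\big)\ge W_\varepsilon-C\sqrt{\frac{\ln R}{R}}\;\bar g.$$
Theorem 4.1 now gives the second inequality in (4).

*Step 3: the entropy formula.* If $\rho_i(\tau_n)\le1-c$ for all $i$, then
$$\bar g=\tau_n\sum_i\frac{\rho_i(\tau_n)^2}{1-\rho_i(\tau_n)^2}\le\frac{2\tau_nR}{c}.$$
The right side of (4) is then $o(\tau R)$, uniformly. This proves the bound on relative entropy.

Let $J_\varepsilon=\mathbb EJ(P)$ for an optimal rule, and let $I_\varepsilon=\min\{R,I(\pi^\varepsilon)\}$. Suppose first that $\varepsilon\ge\tau_n$, and let $\varepsilon'>0$. Using each optimizer as a competitor at the other temperature gives
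$$(\varepsilon'-\varepsilon)J_\varepsilon\ \ge\ V_{n,\varepsilon}-V_{n,\varepsilon'}\ \ge\ W_\varepsilon-W_{\varepsilon'}-o(\varepsilon R)\ \ge\ (\varepsilon'-\varepsilon)I_{\varepsilon'}-o(\varepsilon R).$$
Direct differentiation shows that
$$0\le-\frac{d\,I(\pi^s)}{d\ln s}=\sum_i\frac{\rho_i(s)^2}{1+\rho_i(s)^2}\le2I(\pi^s).$$
Hence $I_{(1\pm\theta)\varepsilon}=I_\varepsilon+O(\theta R)$ for $0<\theta\le1/2$. Take $\varepsilon'=(1\pm\theta)\varepsilon$, let $n\to\infty$, and then let $\theta\to0$. This gives $J_\varepsilon=I_\varepsilon+o(R)$.

Finally, $J_\varepsilon$ is nonincreasing in $\varepsilon$ and never exceeds $R$. For $\varepsilon<\tau_n$ we therefore have $R\ge J_\varepsilon\ge J_{\tau_n}=R-o(R)$. This proves (5). ∎
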